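# The number of variables needed to solve generalized semi-infinite programs exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the subproblems of a finitely terminating method for polynomial generalized semi-infinite programs (GSIPs) must be. Suppose there are $n$ decision variables and $p$ parameters, the parameter sets are polyhedral, and the data have large degree $d$. If the subproblems have degree $O(d)$, then $n(p+1)$ variables are necessary and sufficient. The lower bound allows any number of branches, cuts and iterations. It follows from a theorem on the Galois group of the optimal value. In particular, KKT relaxations with a single parameter vector cannot terminate generically when $n\ge2$. We also give an algorithm with $n(p+1)$ variables that terminates for generic data, without convexity or feasible extensions.

## 1. Introduction

We consider the GSIP
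$$
f^*=\min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,u)\ge0\quad\forall u\in U(x),\tag{1.1}
$$
where
$$
X=\{x\in\mathbb R^n\mid h_1(x)\ge0,\dots,h_l(x)\ge0\},\qquad U(x)=\{u\in\mathbb R^p\mid Au\ge b(x)\}.
$$
The matrix $A$ is constant, and $f,g,b,h$ are polynomials of degree at most $d$, with $d\ge2$. If $b$ is constant, (1.1) is a semi-infinite program (SIP). The robust constraint says that
$$
v(x):=\min\{g(x,u)\mid u\in U(x)\}\ge0 .
$$

Most global methods replace (1.1) by a sequence of finite problems. Exchange methods and their refinements use subproblems in $x$ or in $u$ [5, 13, 22, 24]. Hu, Nie and Zhong [14] use disjunctive Karush–Kuhn–Tucker (KKT) relaxations in the $n+p$ variables $(x,u)$. They prove finite termination when $g$ is convex in $u$, or concave in $u$ with the vertices of $U(x)$ supplied. In other cases they observe termination numerically, and their global optimality theorem assumes it [14, Proposition 4.4 and Theorem 4.6]. There are also asymptotically convergent semidefinite hierarchies for SIPs, with rank tests that detect exactness when it occurs [9, 12].

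For ordinary polynomial optimization, finite convergence of the Moment-SOS hierarchy is generic under the archimedean condition [18]. It is natural to ask whether better cuts or more branches make finite termination generic for (1.1). We show that the answer is decided by the number of variables in the subproblems.

### 1.1. Methods with Bounded Subproblems

Let $E\subseteq\mathbb R$ be a field and let $\delta\ge2$. An *$(N,\delta)$-subproblem over $E$* is a problem $\inf\{\phi(z)\mid z\in S\}$ in at most $N$ variables, where $S$ is a finite Boolean combination of polynomial equations and inequalities. All polynomials, including $\phi$, have degree at most $\delta$ and coefficients in $E$. The numbers of constraints and branches are unrestricted.

**Definition 1.1.** Let $F\subset\mathbb R$ be a countable field containing the data. A real number is *$(N,\delta)$-reachable* if it belongs to the last field of a finite tower
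$$
F=E_0\subseteq E_1\subseteq\dots\subseteq E_s\subset\mathbb R,\qquad E_{j+1}=E_j(\alpha_j),
$$
where each $\alpha_j$ is either the optimal value of an $(N,\delta)$-subproblem over $E_j$ or is transcendental over $E_j$.

Consider a method that uses arithmetic, comparisons, continuously distributed random numbers and exact optimal values of such subproblems. Almost surely it produces only reachable numbers. It may also use isolated minimizers. Indeed, each coordinate of an isolated minimizer is its own minimum over the optimal set intersected with a rational ball. Ties may be broken by further polynomial objectives. An arbitrary choice from a continuum of minimizers is excluded, since it could supply any real number.

### 1.2. The Threshold $n(p+1)$

The following theorem holds under the standing Assumption 2.1.

**Theorem 1.2.** *Fix $n,p\ge1$ and let $N^*=n(p+1)$.*

1. *For every $C$ and all sufficiently large $d$, there is a nonempty open set of SIPs of degree $d$, with $U=[-1,1]^p$, on which $f^*$ is almost never $(N^*-1,Cd)$-reachable. The same failure occurs for a dense set of instances with rational data in this open set.*
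2. *If $X$ satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ), then Algorithm 5.1 solves (1.1) in finitely many steps for generic $(f,g)$. It uses $(N^*,4(n+1)d)$-subproblems.*
3. *For every feasible GSIP (1.1), $f^*$ is $(N^*,8(n+1)N^*d)$-reachable.*

We also obtain the following more detailed results.

- The obstruction can be read from the minimizer of each generic instance. We attach to a regular minimizer a dimension $\nu$, determined by the faces that contain its active parameters. The optimal value has degree at least $\lfloor d/(2n)\rfloor^\nu$ and an alternating or symmetric Galois group. Hence $\nu$ variables are needed (Theorem 3.2).
- The obstruction appears in fixed degree. For SIPs that are linear in $x$ and quartic in $u$, with $n\le p+1$, subproblems of bounded degree need $\Omega(np)$ variables (Theorem 4.2).
- For fixed $n,p$, the largest algebraic degree of $f^*$ is $\Theta(d^{\,n(p+1)})$ (Theorem 5.3). General quantifier elimination gives the upper bound $d^{O(np)}$ [4].

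Algebraic degrees of polynomial and semidefinite programs were studied in [19, 20]. The use of Galois groups to exclude exact optimization algorithms goes back to Bajaj [2], and models with roots of bounded degree appear in [3]. We know of no earlier result of this kind for semi-infinite programming.

Section 2 collects the tools. Section 3 determines the Galois group, and Section 4 constructs the open families. Section 5 gives the algorithm and the upper bounds. Section 6 concludes.

## 2. Preliminaries

The rows of $A$ are $a_j^T$. The subscript $I$ in $A_I$ and $b_I$ selects rows, $A_I^+$ is the pseudoinverse, and $\mathbf 1$ is the all-ones vector. MFCQ on $X$ means that $0\notin\operatorname{conv}\{\nabla h_j(x)\mid h_j(x)=0\}$ for all $x\in X$.

**Assumption 2.1.**

- (a) $Au\ge0$ implies $u=0$.
- (b) $h_1=R-\|x\|^2$ for some $R>0$.
- (c) For each vertex $\pi$ of $\{\pi\ge0\mid A^T\pi=0,\ \mathbf 1^T\pi=1\}$, the polynomial $-\pi^Tb$ is a nonnegative constant or is one of the $h_j$.

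Parts (a) and (b) express boundedness. By Farkas' lemma, (c) makes $U(x)$ nonempty on $X$. Imposing (c) loses nothing. The points it removes have $U(x)=\emptyset$, and minimizing $f$ over them is a separate $(n,d)$-subproblem.

We use standard facts about semialgebraic sets [4]. They admit semialgebraic selections, which are analytic on the pieces of a finite partition into connected manifolds. Semialgebraic functions of one variable have one-sided limits in $[-\infty,\infty]$. A semialgebraic set defined over $F$ with empty interior contains no point whose coordinates are algebraically independent over $F$.

We also use Hermite interpolation. *The values and gradients of a polynomial of degree at most $2s-1$ can be prescribed at any $s$ distinct points.* To see this, multiply squares of Lagrange polynomials of degree $s-1$ by affine functions.

### 2.1. KKT Sets

Let $\mathcal P$ be the family of $p$-element index sets $J$ with $A_J$ invertible. Following [14], put
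$$
\lambda_J(x,u)=A_J^{-T}\nabla_ug(x,u),\qquad
\mathcal K_J(x)=\{u\in U(x)\mid 0\le A_Ju-b_J(x)\perp\lambda_J(x,u)\ge0\}.
$$
Every minimizer of $g(x,\cdot)$ on $U(x)$ lies in some $\mathcal K_J(x)$ [14, Theorem 3.4]. By Hoffman's error bound, $v$ is Lipschitz on $X$. Writing $\lambda_J=(\lambda_j)_{j\in J}$, define
$$
\zeta_J(x,u)=\nabla_xg(x,u)+\sum_{j\in J}\lambda_j(x,u)\nabla b_j(x).
$$

**Lemma 2.2.**

1. *On a $C^1$ family of pairs $(x,u)$ with $u\in\mathcal K_J(x)$, we have $d[g(x,u)]=\zeta_J(x,u)^Tdx$.*
2. *Let $x(t)$, $t\in[0,1]$, be a semialgebraic $C^1$ curve in $X$ with $x(0)$ feasible. Suppose $\zeta_J(x(0),u)^T\dot x(0)>0$ whenever $u\in\mathcal K_J(x(0))$ and $g(x(0),u)=0$. Then $x(t)$ is feasible for small $t$.*

*Proof.* (1) If $\lambda_j\ne0$ at one member of the family, then $a_j^Tu=b_j(x)$ at all nearby members. Hence
$$
\nabla_ug^Tdu=\sum_j\lambda_ja_j^Tdu=\sum_j\lambda_j\nabla b_j^Tdx.
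$$

(2) Otherwise there are a fixed $J$ and a semialgebraic $C^1$ curve $u(t)\in\mathcal K_J(x(t))$ with $g(x(t),u(t))<0$ for all small $t>0$. This curve is bounded, so it has a limit $u_0\in\mathcal K_J(x(0))$. Feasibility of $x(0)$ gives $g(x(0),u_0)=0$. By (1), the derivative of $g(x(t),u(t))$ has a positive limit as $t\downarrow0$. This is a contradiction. ∎

### 2.2. Algebraic Degrees of Subproblems

In this subsection $F\subset\mathbb R$ is countable. We assign degree $0$ to $\pm\infty$.

**Lemma 2.3.** *Let $\varphi:(0,1)^s\to[-\infty,\infty]$ be semialgebraic over $F$. Suppose $\varphi(t)$ has degree at most $D$ over $F(t)$ whenever $t_1,\dots,t_s$ are algebraically independent over $F$. Then $\lim_{t_1\downarrow0}\cdots\lim_{t_s\downarrow0}\varphi$ has degree at most $D$ over $F$.*

*Proof.* By induction it suffices to treat $s=1$ and a finite limit $\alpha$. The function $\varphi$ is finite and analytic on some interval $(0,t_0)$. Take $\tau\in(0,t_0)$ transcendental over $F$. There is a nonzero $P\in F[t,T]$, not divisible by $t$, with $\deg_TP\le D$ and $P(\tau,\varphi(\tau))=0$.

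The zero set of $P(t,\varphi(t))$ is semialgebraic over $F$, so it contains a neighborhood of $\tau$. By analyticity it contains $(0,t_0)$. Thus $\alpha$ is a root of the nonzero polynomial $P(0,T)$. ∎

The next bound is of the type proved in [15] for integer data. We need it over other fields and for unattained infima. The proof uses the deformation technique of [4].

**Lemma 2.4.** *The optimal value of an $(N,\delta)$-subproblem over $F$ has degree at most $(2\delta)^N$ over $F$.*

*Proof.* We may assume that $S$ is given by equations $P_i=0$ and inequalities $Q_j>0$. Consider
$$
\min\{\phi(z)+c^Tz\mid P_i(z)=0,\ Q_j(z)\ge t,\ t\|z\|^2\le1\}.
$$
Letting $c\downarrow0$ and then $t\downarrow0$ recovers the original infimum. When finite, the minimum is concave in $c$, and the minimizer is unique at its points of differentiability. So the minimizer is unique for algebraically independent $(t,c)$. By Lemma 2.3, it suffices to treat a system of equations and weak inequalities with a unique minimizer $z^*$.

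Let $\psi$ be the sum of squares of the constraint polynomials that vanish at $z^*$. Let $B$ be a closed ball about $z^*$ on which the other constraints hold. For $s>0$, let $z_s$ minimize
$$
\psi(z)+s\phi(z)+s^2\sum_iz_i^{2\delta+1}
$$
on $B$. Then $\psi(z_s)/s+\phi(z_s)\le\phi(z^*)+O(s)$, so $z_s\to z^*$. Hence $z_s$ is a critical point for small $s$.

The critical equations express each $z_i^{2\delta}$ as a polynomial of smaller degree over $F[s,s^{-1}]$. The quotient ring is therefore generated, as an $F[s,s^{-1}]$-module, by $(2\delta)^N$ monomials. The Cayley–Hamilton theorem gives $\chi(s,T)$, monic of degree $(2\delta)^N$ in $T$, with $\chi(s,\phi(z_s))=0$. Multiply $\chi$ by the power of $s$ that makes it a polynomial not divisible by $s$, and let $s\downarrow0$. ∎

**Lemma 2.5.** *Let $\alpha$ have degree $M$ over $F$, and suppose the Galois group of its minimal polynomial contains the alternating group $\mathfrak A_M$. If $(2\delta)^N<M$, then $\alpha$ is not $(N,\delta)$-reachable.*

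*Proof.* Note that $M\ge5$. We show that the Galois group of the polynomial contains $\mathfrak A_M$ over every field of a tower in Definition 1.1. A transcendental step does not change the group. By Lemma 2.4, any other step passes to a subgroup of index less than $M$. The simple group $\mathfrak A_M$ has no proper subgroup of such index, so it is contained in the new group. The polynomial therefore remains irreducible throughout the tower. ∎

## 3. The Galois Group of a Generic GSIP

Fix $A,b,h$. Let $F_0\subset\mathbb R$ be a countable real closed field containing their coefficients and any constants used by a method. We call $(f,g)$ *generic* if the coefficients of all monomials of degree at most $d$ are algebraically independent over $F_0$. Almost every pair is generic. Let $F$ be generated over $F_0$ by these coefficients.

### 3.1. Active Parameters

A parameter $u\in U(x)$ is *active* at a feasible point $x$ if $g(x,u)=0$.

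**Lemma 3.1.** *If $d\ge2n+1$ and $g$ is generic, every feasible point has at most $n$ active parameters.*

*Proof.* An active parameter minimizes $g(x,\cdot)$ on $U(x)$. If $I$ is its set of tight constraints, then
$$
A_Iu=b_I(x),\qquad g(x,u)=0,\qquad \nabla_ug(x,u)\perp\ker A_I.
$$
Fix $I_0,\dots,I_n$ and put $p_i=\dim\ker A_{I_i}$. The complex tuples $(x,u_0,\dots,u_n)$ with distinct $u_i$ and $A_{I_i}u_i=b_{I_i}(x)$ form a set of dimension at most $n+\sum p_i$. By interpolation, each tuple imposes $n+1+\sum p_i$ independent linear conditions on $g$. So the polynomials admitting such a tuple lie in a proper subvariety defined over $F_0$. ∎

Let $x^*$ be a local minimizer with active parameters $u_1^*,\dots,u_r^*$. Let $I_i$ be the set of constraints tight at $u_i^*$. Then $p_i=\dim\ker A_{I_i}$ is the dimension of the smallest face of $U(x^*)$ containing $u_i^*$. Put
$$
Z=\{x\in\mathbb C^n\mid h_j(x)=0\text{ if }h_j(x^*)=0,\ \ b_{I_i}(x)\in\operatorname{range}A_{I_i}\ (i\le r)\}.
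$$
We call $x^*$ *regular* if it is a smooth point of $Z$. This holds if $b$ and the active $h_j$ are affine. It also holds if each $A_{I_i}$ has independent rows and the active $h_j$ have independent gradients. For a regular minimizer, let $n_0$ be the dimension of $Z$ at $x^*$, and define
$$
\nu=n_0+p_1+\dots+p_r\le n(p+1).
$$
For example, if no $h_j$ is active and no $u_i^*$ has a tight constraint, then $\nu=n+rp$.

### 3.2. The Main Theorem

We use a consequence of the classification of finite simple groups: *a finite $6$-transitive permutation group is alternating or symmetric* [7, Chapter 4]. Deriving multiple transitivity from irreducible incidence varieties is the method of Harris [10].

**Theorem 3.2.** *Suppose $k:=\lfloor d/(2n)\rfloor\ge\max\{6,\deg b\}$ and $(f,g)$ is generic. Let $x^*$ be a regular local minimizer of (1.1) with $\nu\ge1$. Then $f(x^*)$ has degree $M\ge k^\nu$ over $F$, and its minimal polynomial has Galois group $\mathfrak A_M$ or $\mathfrak S_M$.*

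*Proof.* Let $L$ be the unique irreducible component of $Z$ through $x^*$. It is invariant under conjugation, so it is defined over the real closed field $F_0$. Let the columns of $B_i$ be an orthonormal basis of $\ker A_{I_i}$ over $F_0$. For $x\in L$ and $y_i\in\mathbb C^{p_i}$, put
$$
u_i(x,y_i)=A_{I_i}^+b_{I_i}(x)+B_iy_i,\qquad G_i(x,y_i)=g(x,u_i(x,y_i)).
$$
Then $A_{I_i}u_i=b_{I_i}(x)$ and $B_i^Tu_i=y_i$. In particular, $u_i^*=u_i(x^*,y_i^*)$ for $y_i^*=B_i^Tu_i^*$.

Let $\mathcal B$ be the set of $(x,y_1,\dots,y_r)$ for which $x$ is a smooth point of $L$ and the $u_i$ are distinct. It is irreducible of dimension $\nu$. On $\mathcal B\times\mathbb C^r$, consider the equations
$$
G_i=0,\quad\nabla_{y_i}G_i=0\qquad(i\le r),\tag{3.1}
$$
$$
df=\sum_i\mu_i\,d_xG_i\quad\text{on }T_xL.\tag{3.2}
$$
Let $\Gamma$ be the set of $x$-components of their solutions.

Each map $(x,y_i)\mapsto(x,u_i)$ is an immersion, and $d\ge12n$. Interpolation therefore gives the following property.

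$(*)$ At up to six points of $\mathcal B$ with distinct $x$-components, the values and differentials of $f|_L$ and of the functions $G_i$ on $L\times\mathbb C^{p_i}$ can be prescribed independently by the choice of $(f,g)$.

*Step 1: the forms $d_xG_i$ are independent on $T_xL$ at every solution of (3.1).* By $(*)$, equations (3.1) and a nontrivial relation $\sum\mu_id_xG_i=0$ impose $\nu+r$ independent linear conditions on $g$. The point of $\mathcal B$ and the class $[\mu]\in\mathbb P^{r-1}$ vary in dimension $\nu+r-1$. So no such relation exists for generic $g$.

The point $(x^*,y^*)$ satisfies (3.1). Hence $r\le n_0$, and $\nu\ge1$ forces $n_0\ge1$.

*Step 2: $x^*\in\Gamma$.* Near $x^*$, the real points of $L$ form a manifold of dimension $n_0$ contained in $X$. Let $w$ be a real tangent vector, and suppose $u_i^*\in\mathcal K_J(x^*)$. The multiplier $\lambda_J$ is supported in $I_i$, and $A_{I_i}u_i(x,y_i^*)=b_{I_i}(x)$ on $L$. Therefore
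$$
d_xG_i(w)=\zeta_J(x^*,u_i^*)^Tw .
$$
If (3.2) had no solution $\mu$, the forms $df,d_xG_1,\dots,d_xG_r$ would be independent. We could choose $w$ with $df(w)<0$ and all $d_xG_i(w)>0$. By Lemma 2.2, a semialgebraic curve in $L$ with velocity $w$ would be a feasible descent curve. This contradicts local optimality.

*Step 3: transitivity.* Let $\mathcal D$ be the complex space of pairs $(f,g)$. For $t\le6$, let $\mathcal Y_t$ consist of a pair in $\mathcal D$ together with $t$ solutions of (3.1)–(3.2) having distinct $x$-components.

By $(*)$, $\mathcal Y_t$ is a vector bundle over a nonempty open subset of $(\mathcal B\times\mathbb C^r)^t$. Its fibers have codimension $t(\nu+r)$ in $\mathcal D$. So $\mathcal Y_t$ is irreducible, is defined over $F_0$, and has dimension $\dim\mathcal D$.

Every point of $\mathcal Y_t$ over our generic pair has transcendence degree $\dim\mathcal Y_t$ over $F_0$. It is therefore a generic point of $\mathcal Y_t$ and is algebraic over $F$. Any two such points are conjugate over $F$. It follows that $\Gamma$ is finite and that $\operatorname{Gal}(\overline F/F)$ is transitive on $t$-tuples of distinct points of $\Gamma$.

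By $(*)$, the function $f(x)-f(x')$ is not identically zero on $\mathcal Y_2$. Hence $f$ is injective on $\Gamma$, and $f(x^*)$ has degree $M=|\Gamma|$. It remains to prove $M\ge k^\nu$, which also gives $M\ge6$.

*Step 4: counting solutions.* The number $|\Gamma|$ is the same for all generic pairs. So it suffices to find one pair with $k^\nu$ solutions that have distinct $x$-components and persist under small perturbations.

After renumbering, $s_j=x_j-x_j^*$, $j\le n_0$, are local coordinates on $L$. Real values of $s$ give real points. Let $T$ be a real polynomial of degree $k$ whose roots are simple, real and close to $0$, and let $Q'=T$. Define
$$
R_i(y)=\sum_{j=1}^{p_i}T(y_j-y^*_{ij})^2+\epsilon\,l_i(y).
$$
Here $l_i$ is a real linear form that is injective on the $k^{p_i}$ real zeros of the sum. If $p_i=0$, then $R_i=0$. For small $\epsilon\ne0$, $R_i$ has a nondegenerate critical point near each of these zeros. The critical values are distinct and tend to $0$ with $\epsilon$. Put
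$$
\phi_i(x,u)=\|A_{I_i}u-b_{I_i}(x)\|^2+R_i(B_i^Tu)+T(s_i),
$$
$$
g^0=\prod_{i\le r}\phi_i,\qquad f^0=\sum_{r<j\le n_0}Q(s_j).
$$
Their degrees are at most $2kr\le d$ and $k+1\le d$, respectively.

For $i\le r$, choose one of the above critical points $y_i$ and one of the $k$ simple roots $s_i$ of $T(s_i)=-R_i(y_i)$. For $r<j\le n_0$, choose a root $s_j$ of $T$. This gives $k^\nu$ points of $\mathcal B$ near $(x^*,y^*)$. Their $x$-components are distinct, because $s_i$ determines $R_i(y_i)$ and hence $y_i$.

At these points, $\phi_j(x,u_i)\ne0$ for $j\ne i$. Indeed, for $\epsilon=0$ the function $\phi_j(x,\cdot)$ is a sum of squares whose real zeros all lie near $u_j^*$, while $u_i$ lies near $u_i^*$. The claim extends to small $\epsilon$ by continuity. So, locally, $G_i$ is $R_i(y_i)+T(s_i)$ times a nonvanishing factor.

In particular, $\nabla^2_{y_i}G_i$ is nonsingular at each chosen point. For pairs near $(f^0,g^0)$, we can solve $\nabla_{y_i}G_i=0$ locally for $y_i$. Let $\kappa_i(x)$ be the resulting value of $G_i$, so that $d\kappa_i=d_xG_i$. Equations (3.1)–(3.2) then say that $x$ is a critical point of $f$ on $\{x\in L\mid\kappa_1=\dots=\kappa_r=0\}$.

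For $g^0$, the function $\kappa_i$ vanishes to first order on the hyperplane where $s_i$ has its chosen value. On the intersection of these hyperplanes, $f^0$ has a nondegenerate critical point. By the implicit function theorem, all $k^\nu$ solutions persist. ∎

### 3.3. Consequences for Finite Termination

**Corollary 3.3.** *In Theorem 3.2, $f(x^*)$ is not $(N,\delta)$-reachable if*
$$
(2\delta)^N<\lfloor d/(2n)\rfloor^\nu .
$$
*For fixed $n,p,C$ and large $d$, this excludes all $N<\nu$ with $\delta\le Cd$. Conversely, if $b$ and the active $h_j$ are affine, then $f(x^*)$ is $(\nu,2(n+1)d)$-reachable.*

*Proof.* The first part follows from Lemma 2.5.

For the converse, $Z$ is an affine space, so $f$ and the $G_i$ are polynomials of degree at most $d$ in $\nu$ variables. By Steps 1 and 2, $f(x^*)$ is a critical value of $f$ on the manifold where the $G_i$ vanish and have independent gradients. There are finitely many such values. The critical set is described by $G_i=0$ and two Gram determinants of degree at most $2(n+1)d$. Minimize $f$ on this set, subject to a rational lower bound on $f$ slightly below $f(x^*)$. ∎

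Consider Algorithm 4.2 of [14], with $A,b,h$ fixed. Suppose its feasible extensions have bounded degree and are computed by arithmetic operations, as for boxes and simplices. Suppose also that minimizers are selected as in Section 1.1. Its inner loops use $(n+p,O(d))$-subproblems, and it returns $f^*$ if they all stop.

Hence, for large $d$, *some inner loop runs forever on every generic instance that has a regular minimizer with $\nu>n+p$*. When $n_0=n$, it is enough that one active parameter is interior and a second is not a vertex. Additional cuts or branches of degree $O(d)$ cannot change this.

## 4. SIPs with $n$ Active Parameters

In this section $X$ is the unit ball and $U=[-1,1]^p$.

### 4.1. An Open Family

Let $\omega_1,\dots,\omega_n\in(-1,1)^p$. Let $\ell_1,\dots,\ell_n$ be real polynomials with $\sum_i\ell_i=1$, $\ell_i(\omega_i)=1$ and $\ell_i(\omega_j)=0$ for $j\ne i$. Put
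$$
\bar f=\sum_ix_i,\qquad \bar g=\sum_i\ell_i(u)^2\big(\|u-\omega_i\|^2+x_i\big).
$$

**Proposition 4.1.** *For all $(f,g)$ of a given degree that are sufficiently close to $(\bar f,\bar g)$, the SIP has a minimizer. Every minimizer is interior to $X$ and has exactly $n$ active parameters, one near each $\omega_i$.*

*Proof.* For $(\bar f,\bar g)$, the feasible set is $X\cap\mathbb R^n_+$ and the unique minimizer is $0$. Also, $\bar g(t\mathbf 1,\cdot)>0$ on $U$ for $t>0$. So nearby problems are feasible, and their minimizers tend to $0$.

The nonnegative polynomial $\bar g(0,\cdot)$ vanishes only at the $\omega_i$, where its Hessian is positive definite. For $(g,x)$ near $(\bar g,0)$, the global minimizers of $g(x,\cdot)$ on $U$ are therefore among $n$ local minimizers near the $\omega_i$. Let $\kappa_i(x)$ be their values.

At $(\bar g,0)$ we have $\partial\kappa_i/\partial x_j=\ell_j(\omega_i)^2$, which is the identity matrix. So the $\kappa_i$ are local coordinates. In these coordinates the feasible set is $\{\kappa\ge0\}$, and $f$ has positive partial derivatives. Thus $\kappa=0$ at every minimizer. ∎

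Take points $\omega_i$ with distinct first coordinates, and Lagrange polynomials in that coordinate. Then $\deg\bar g\le2n$. For each $d\ge12n$ we obtain an open set of SIPs whose minimizers are regular with $\nu=n(p+1)$. Corollary 3.3 now proves the first assertion of Theorem 1.2(1).

### 4.2. Linear SIPs with Quartic Constraints

We use the uniform position theorem. *The monodromy group of a general zero-dimensional linear section of an irreducible complex variety is the full symmetric group.* See [1, Chapter III, §1] for curves; Bertini's theorem gives the general case.

**Theorem 4.2.** *Let $n\le p+1$, $f=\sum_ix_i$ and $g=q_0(u)+\sum_ix_iq_i(u)$, with $\deg q_i\le4$. There is a nonempty open set of tuples $(q_0,\dots,q_n)$ with the following property. If their coefficients are algebraically independent over $F_0$, then $f^*$ has degree*
$$
M\ge(2^p/n)^n
$$
*and Galois group $\mathfrak S_M$ over the field they generate over $F_0$. In particular, $(N,\delta)$-reachability requires*
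$$
N\log_2(2\delta)\ge n(p-\log_2n).
$$

*Proof.* Let $V$ be the space of complex polynomials in $u$ of degree at most $4$. For affinely independent points $\omega_1,\dots,\omega_n$, the $\ell_i$ can be taken affine. So values and gradients at these points can be prescribed within $V$.

Consider the pairs $(\omega,q)$ with $\omega$ affinely independent, $q(\omega_i)=0$ and $\nabla q(\omega_i)=0$. They form a vector bundle over an irreducible base, of total dimension $\dim V-n$. The closure $\Sigma\subset V$ of its projection is irreducible and defined over $\mathbb Q$.

The polynomial $q^*=\sum_j(u_j^2-1)^2$ has a nondegenerate critical point with value $0$ at each point of $\{\pm1\}^p$. Let $S$ be an affinely independent set of $n$ such points. For $q$ near $q^*$, the critical values near the points of $S$ are analytic functions of $q$. Their differentials at $q^*$ are the evaluations at these points, which are independent. Their common zero set is thus a smooth germ of codimension $n$ contained in $\Sigma$, with tangent space $\{q\mid q|_S=0\}$. In particular, $\Sigma$ has codimension $n$.

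Different sets $S$ give different tangent spaces, because the quadratics $\ell_i(u)(u_j-\omega_{ij})$ have common zero set $S$. So the multiplicity of $\Sigma$ at $q^*$, and hence its degree, is at least the number of sets $S$. A proper affine subspace contains at most half of $\{\pm1\}^p$. Therefore
$$
M:=\deg\Sigma\ge\frac{2^p(2^{p-1})^{n-1}}{n!}\ge\Big(\frac{2^p}{n}\Big)^n,
$$
where we used $2^{n-1}n!\le n^n$.

Apply Proposition 4.1 with affine $\ell_i$. On an open set of tuples, the minimizer belongs to
$$
\Gamma=\Big\{x\in\mathbb C^n\ \Big|\ q_0+\sum_ix_iq_i\in\Sigma\Big\}.
$$
This is a general linear section of $\Sigma$. It has $M$ points and monodromy group $\mathfrak S_M$. The Galois group contains the monodromy group [10].

Finally, an affine change of $x$ preserves the family of tuples, and a general such change makes $\sum x_i$ injective on $\Gamma$. So $f$ is injective on $\Gamma$ for generic data. The last assertion follows from Lemma 2.5. ∎

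**Example 4.3.** For $n=3$ and $p=2$, $\Sigma$ is the variety of rational plane quartics, which has degree $620$ [17]. The optimal value then has Galois group $\mathfrak S_{620}$.

For $n=p\ge10$, we have $M>10^{n+p}$. With constant feasible extensions, the subproblems of [14] are $(n+p,5)$-subproblems. So that algorithm does not terminate on these convex SIPs.

### 4.3. Rational Data

**Corollary 4.4.** *Each of the open families above contains a dense set of rational instances for which $f^*$ has degree $M$ over $\mathbb Q$ and Galois group containing $\mathfrak A_M$.*

*Proof.* In both families, the equations for $\Gamma$ are defined over $\mathbb Q$ and the data. So $P(T)=\prod_{x\in\Gamma}(T-f(x))$ has coefficients that are fixed rational functions of the data over $\mathbb Q$.

Within any ball in the family, the instances for which $P$ is undefined or $P(f^*)\ne0$ form a semialgebraic set without generic points. This set is nowhere dense. By Hilbert's irreducibility theorem, the rational specializations that preserve the Galois group of $P$ are dense in the Euclidean topology [23, Chapter 3]. ∎

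With Lemma 2.5 for $F=\mathbb Q$, this completes the proof of Theorem 1.2(1).

## 5. An Algorithm with $n(p+1)$ Variables

We now use $n$ copies of the parameter. The underlying equations are the classical first-order conditions of semi-infinite programming [11, 16]. The multiplier expressions of [14] remove the lower-level multipliers, and Gram determinants remove the others. Cutting off spurious KKT points one at a time is used for saddle point problems in [21].

### 5.1. The Main Algorithm

For $x\in X$, define the compact set
$$
\mathcal N(x)=\{\nabla h_j(x)\mid h_j(x)=0\}\cup\{\zeta_J(x,u)\mid J\in\mathcal P,\ u\in\mathcal K_J(x),\ g(x,u)=0\}.
$$
Let
$$
\mathcal S=\{x\in X\mid\nabla f(x)\in\operatorname{span}\mathcal N(x)\}.
$$

A *branch* consists of $J_1,\dots,J_r\in\mathcal P$ and $I\subseteq\{1,\dots,l\}$ with $r+|I|\le n$. Let $W$ be the matrix with columns $\zeta_{J_i}(x,u_i)$, $i\le r$, and $\nabla h_j(x)$, $j\in I$. Put $\widehat W=[\,W\ \ \nabla f(x)\,]$, and consider
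$$
\begin{cases}
x\in X,\quad h_j(x)=0\quad(j\in I),\\
u_i\in\mathcal K_{J_i}(x),\quad g(x,u_i)=0\quad(i\le r),\\
\det(W^TW)>0,\quad\det(\widehat W^T\widehat W)=0.
\end{cases}\tag{5.1}
$$
An empty determinant equals $1$. Choosing a basis from $\mathcal N(x)$ shows that $\mathcal S$ is the union of the $x$-projections of these systems. Each system has at most $n(p+1)$ variables and degree at most $4(n+1)d$.

**Algorithm 5.1.** Choose a positive integer $\Lambda$ that is a Lipschitz constant of $v$ on $X$. Set $\mathcal S_0=\mathcal S$ and $k=0$.

- **Step 1.** If $\mathcal S_k$ is empty, report infeasibility and stop. Otherwise find a minimizer $x^k$ of $f$ on $\mathcal S_k$, using the systems (5.1) and the previous cuts.
- **Step 2.** Compute $v(x^k)$. If $v(x^k)\ge0$, output $x^k$ and stop.
- **Step 3.** Set $\mathcal S_{k+1}=\{x\in\mathcal S_k\mid\Lambda^2\|x-x^k\|^2\ge v(x^k)^2\}$. Increase $k$ and return to Step 1.

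### 5.2. Finite Termination

The proof below uses shifts of constraints as in [6] and a dimension argument of the kind used in [8].

**Theorem 5.2.**

1. *For all data, $f$ takes finitely many values on $\mathcal S$. Suppose some minimizer $x^*$ satisfies $0\notin\operatorname{conv}\mathcal N(x^*)$. Then Algorithm 5.1 either stops at a minimizer or has $f(x^k)=f^*$ for all large $k$.*
2. *Suppose MFCQ holds on $X$. Let $f,g$ be arbitrary, and let $(\theta,c)\in\mathbb R^{1+n}$ be algebraically independent over the field $F$ of the data. For the problem with data $(f+c^Tx,\ g+\theta)$, the set $\mathcal S$ is finite. The algorithm returns a minimizer, or correctly reports infeasibility, within $|\mathcal S|+1$ iterations.*

*Proof.* Let $\mathcal L=\{(x,\zeta)\mid x\in X,\ \zeta\in\operatorname{span}\mathcal N(x)\}$. Any semialgebraic subset of $\mathcal L$ has a finite partition into connected analytic manifolds on which
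$$
\zeta=\sum_i\mu_i\zeta_{J_i}(x,u_i)+\sum_{j\in I}\eta_j\nabla h_j(x),
$$
with fixed indices and analytic $u_i,\mu_i,\eta_j$. Here $u_i\in\mathcal K_{J_i}(x)$, $g(x,u_i)=0$ and $h_j(x)=0$ for $j\in I$. By Lemma 2.2(1), on each manifold
$$
\zeta^Tdx=0.\tag{5.2}
$$

(1) Apply (5.2) to $\{(x,\nabla f(x))\mid x\in\mathcal S\}$. It shows that $f$ is constant on each piece. So $f(\mathcal S)$ is finite, and Step 1 is well defined.

If $0\notin\operatorname{conv}(\{-\nabla f(x^*)\}\cup\mathcal N(x^*))$, strict separation and Lemma 2.2(2) give a feasible descent direction. So $0$ lies in this hull. The hypothesis makes the coefficient of $\nabla f(x^*)$ nonzero, and thus $x^*\in\mathcal S$.

When a cut is added, every feasible $x$ satisfies
$$
\Lambda\|x-x^k\|\ge v(x)-v(x^k)\ge|v(x^k)|.
$$
So the cuts retain $x^*$. The values $f(x^k)$ are nondecreasing and at most $f^*$, and any feasible iterate is optimal.

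If the algorithm does not stop, take a convergent subsequence of iterates. The cuts force $v(x^k)\to0$ along it, so its limit is feasible. Hence $f(x^k)\to f^*$. Since $f(\mathcal S)$ is finite, equality holds for all large $k$.

(2) Let $\mathcal N_\theta$ denote the set $\mathcal N$ for $g+\theta$. Let $\Theta$ be the set of shifts for which $0\in\operatorname{conv}\mathcal N_\theta(x)$ at some $x\in X$. It is semialgebraic over $F$.

Suppose $\Theta$ contains an interval. On a subinterval, select $x$, the $u_i$ and the convex weights $\mu_i,\eta_j$ smoothly in $\theta$, with fixed indices. Since $g(x,u_i)=-\theta$ and $h_j(x)=0$, Lemma 2.2(1) gives
$$
0=\Big(\sum_i\mu_i\zeta_{J_i}+\sum_j\eta_j\nabla h_j\Big)^T\frac{dx}{d\theta}=-\sum_i\mu_i .
$$
Then $\mu=0$, which contradicts MFCQ. So $\Theta$ is finite and contains no transcendental shift. If the problem is feasible, part (1) therefore applies.

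Now form $\mathcal L$ for $g+\theta$. Taking the exterior derivative of (5.2) shows that the symplectic form $\sum_j d\zeta_j\wedge dx_j$ vanishes on every piece of $\mathcal L$. Hence $\dim\mathcal L\le n$.

The map $(x,\zeta)\mapsto\zeta-\nabla f(x)$ from $\mathcal L$ to $\mathbb R^n$ can thus have infinite fibers only over a set of dimension less than $n$. This set is semialgebraic over $F(\theta)$, so it does not contain $c$. The fiber over $c$ corresponds to $\mathcal S$, which is therefore finite. Each cut removes the current point $x^k$, and the conclusion follows. ∎

A generic pair $(f,g)$ satisfies the hypothesis of part (2). Take for $\theta$ the constant term of $g$, and for $c$ the linear coefficients of $f$. Since $\mathcal S$ is finite, the coordinates of $x^k$ can be obtained as optimal values by lexicographic minimization. This proves Theorem 1.2(2).

### 5.3. Arbitrary Data

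**Theorem 5.3.** *Let $N^*=n(p+1)$ and $\Delta=8(n+1)d$. For every feasible GSIP (1.1), $f^*$ has degree at most $\Delta^{N^*}$ over the field $F$ of the data. Moreover, it is the optimal value of a single $(N^*,N^*\Delta)$-subproblem over $F$.*

*Proof.* Let $\varphi(\theta,t,c)$ be the optimal value for the data
$$
f+c^Tx,\qquad g+\theta,\qquad h+t\mathbf 1,\qquad b-t\mathbf 1 .
$$
These data satisfy Assumption 2.1, because $\mathbf 1^T\pi=1$.

MFCQ holds for $h+t\mathbf 1\ge0$ except at finitely many $t$. Otherwise a smooth selection on an interval would give convex weights $\eta_j$ with
$$
0=\sum_j\eta_j\nabla h_j^T\frac{dx}{dt}=-1.
$$
So Theorem 5.2(2) applies when $(\theta,t,c)$ is algebraically independent over $F$.

If $\varphi(\theta,t,c)$ is finite, it is one of finitely many objective values on $\mathcal S$. Adding a rational lower bound on the objective to (5.1) makes it the optimal value of an $(N^*,\Delta/2)$-subproblem. By Lemma 2.4, its degree over $F(\theta,t,c)$ is at most $\Delta^{N^*}$.

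By Hoffman's bound, the lower-level value is Lipschitz in $(x,t)$ on the compact set $\{0\le t\le1,\ h(x)+t\mathbf 1\ge0\}$. So for fixed $\theta>0$ and small $t$, the perturbed feasible set contains the original one. Also, limits of feasible points as $(\theta,t)\to0$ are feasible for (1.1). Therefore
$$
f^*=\lim_{\theta\downarrow0}\ \lim_{t\downarrow0}\ \lim_{c\downarrow0}\ \varphi(\theta,t,c),
$$
and Lemma 2.3 gives the degree bound.

Let $P$ be the minimal polynomial of $f^*$. Every exponent up to $\Delta^{N^*}$ can be written as $\sum_{i=1}^{N^*}j_i\Delta^{i-1}$ with $0\le j_i\le\Delta$. Under the equations $z_{i+1}=z_i^\Delta$, the condition $P(z_1)=0$ thus becomes an equation of degree at most $N^*\Delta$ in $z_1,\dots,z_{N^*}$. Minimize $z_1$ subject to these equations and a rational lower bound slightly below $f^*$. ∎

This proves Theorem 1.2(3). Together with Theorem 3.2 and Proposition 4.1, it also shows that the exponent $n(p+1)$ in the algebraic degree is exact.

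## 6. Conclusions

For GSIPs of large degree with polyhedral parameter sets, exact solution by subproblems of comparable degree requires $n(p+1)$ variables in the worst case, and this number is enough. On a generic instance with a regular minimizer, each active parameter contributes the dimension of its face. Branches and cuts cannot replace these variables.

The lower bounds concern exact termination. They do not limit fast convergence to a numerical tolerance, and they do not cover hierarchies whose subproblems grow without bound. Algorithm 5.1 has many branches, and we have not tested its numerical performance. It remains to find an efficient version that adds copies of the parameter only when they are needed.
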